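\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spn}[1]{\lVert #1\rVert_{\rm sp}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\res}{\operatorname{res}}

\title{\bfseries Smoothed Linear Regularity of Non-Expansive Maps\\ and RVI $Q$-Learning}
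\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regularity is the error bound behind the recent $O(1/n)$ rate for relative value iteration (RVI) $Q$-learning. We prove that it is a typical property of non-expansive maps, with a polynomial constant. Let $T$ be any non-expansive map on any $d$-dimensional normed space, and let $b$ be uniform in a ball of radius $\sigma$. Outside an event of probability $O(d^4R/(\sigma t))$, the map $T+b$ is linearly regular with constant $t$ within distance $R$ of each of its fixed points of norm at most $R$. Consequently, for almost every shift that admits a fixed point, the Krasnosel'ski\u{\i}--Mann iteration converges linearly. Under a growth condition, its stochastic version has mean-squared error $O(1/n)$ with a smoothed polynomial prefactor. For monotone, additively homogeneous maps, we determine the worst-case tail of the regularity constant up to a universal factor. In particular, for weakly communicating Markov decision processes with hitting-time parameter $D$ and independent rewards with unimodal densities at most $\phi$, this tail has order $|\cS||\cA|(1+D)\phi/t$. The $O(1/n)$ rate of RVI $Q$-learning then holds with no dependence on the policy gap or on the hitting times of optimal policies, and it extends to the soft and minimax versions of the algorithm.
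\end{abstract}

\section{Introduction}

The basic algorithms of average-reward reinforcement learning, including RVI $Q$-learning~\cite{abb}, can be analyzed as Krasnosel'ski\u{\i}--Mann (KM) iterations. The underlying map is non-expansive in a non-Euclidean norm and need not be a contraction. Non-expansiveness alone gives slow guarantees. The residual of the noiseless iteration is $O(n^{-1/2})$~\cite{csv}, which is sharp over general normed spaces~\cite{bc18}. With sampling noise, the known bound is $\widetilde O(n^{-1/6})$~\cite{bc24,kar2}. Neither bound controls the distance to a solution.

Kar, Chandak, Singh and Bhatnagar~\cite{kar} showed that the mean-squared residual of the stochastic iteration improves to $O(1/n)$, in every finite-dimensional norm, under the following property from~\cite{bnp}.

\begin{definition}[Linear regularity]
A map $T$ with a non-empty fixed-point set $\fix(T)$ is linearly regular with constant $k$ on a set $C$ if $\operatorname{dist}(y,\fix(T))\le k\norm{y-Ty}$ for all $y\in C$. When $C$ is not mentioned, it is the whole space.
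\end{definition}

They verified this property for finite weakly communicating Markov decision processes (MDPs). The reach of their theorem depends on two further questions. The first is which maps are linearly regular. Their verification uses the finiteness of the policy set, and the property already fails for $Tx=\sin x$. The second is how large the constant is. Their constant involves the gap to the second-best policy and the hitting times of optimal policies. It can be arbitrarily large with two states, two actions and diameter one, even for random rewards (Example~\ref{ex:K}).

We answer both questions in the sense of smoothed analysis~\cite{st}. An adversary chooses the map, and a small random vector is then added to it. For a Bellman operator, this amounts to perturbing the rewards and leaving the transitions untouched.

\paragraph{Contributions.}
\begin{enumerate}[(i)]
\item For every non-expansive map in every norm, a random shift of size $\sigma$ gives linear regularity at scale $R$ with constant $O(d^4R/(\sigma\delta))$, with probability at least $1-\delta$ (Theorem~\ref{thm:general}). No smoothness, convexity, order or polyhedral structure is assumed. This yields linear convergence of the KM iteration and, under a growth condition, an $O(1/n)$ rate for its stochastic version, both with polynomial constants (Corollary~\ref{cor:km}).
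\item For monotone, additively homogeneous maps, which include the Bellman operators of MDPs and the Shapley operators of stochastic games, the dependence on the dimension is linear (Theorem~\ref{thm:monotone}). This gives $O(1/n)$ rates with polynomial prefactors for RVI $Q$-learning and for its soft and minimax versions (Corollary~\ref{cor:rvi}).
\item The bound in (ii) is optimal up to a universal factor, already for MDPs. The bound in (i) is optimal in every norm up to a factor $O(d^3)$ (Proposition~\ref{prop:lower}).
\end{enumerate}

\paragraph{Overview of the argument.} After a regularization, the fixed point $x(b)$ of $T+b$ is a smooth function of $b$. Linear regularity asks for a bound on all difference quotients of this function at $b$, in every direction and at every scale.

For (i), the map $b\mapsto b+\lambda x(b)$ is injective and moves points only slightly, so its Jacobian determinant is bounded on average. A dimension-free inequality converts this into an average bound on $\norm{x'(b)}$. That controls most directions at most points, but linear regularity concerns the worst direction, and a net of directions would have exponential size. We show instead that one bad direction at an otherwise well-behaved point produces a whole ball of ill-behaved points that almost touches it. Enlarging all such balls by a factor $1+O(1/d)$ increases the volume of their union by only a constant factor.

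For (ii), the partial derivatives of the gain with respect to the rewards form a stationary distribution. They sum to one, so the probability of any event splits into $d$ one-dimensional integrals with the gain as the variable. On each of these lines, the exact solutions bound every approximate solution from above and below. The regularity constant is therefore at most a maximal function of a hitting time. The hitting times add up to at most twice Kemeny's constant, which is the divergence of $x(\cdot)$ and can be integrated directly.

\paragraph{Related work.} The closest work is~\cite{kar}, whose convergence theorem we use as stated there. Zurek and Chen~\cite{zc} use a related error bound, called Bellman sharpness, for model-free learning.

In the Euclidean norm, $I-T$ is a monotone operator, and local regularity for almost every shift follows from Mignot's differentiability theorem~\cite{mignot}. Alberti and Ambrosio~\cite{aa} give integral bounds on derivatives of monotone operators, using the change of variables of Minty that we also use. These results rest on the inner product. For stochastic games, Akian, Gaubert and Hochart~\cite{agh} and Hochart~\cite{hochart} prove that the bias is generically unique, without a quantitative error bound.

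Loff and Skomra~\cite{ls24,ls26} and Asadi, Chatterjee and Luo~\cite{acl} obtain smoothed polynomial algorithms for deterministic turn-based games, and~\cite{ls26} covers KM iterations for those games. For stochastic MDPs, Christ and Yannakakis~\cite{cy} give a superpolynomial smoothed lower bound for Howard's policy iteration. We know of no earlier polynomial bound on the regularity constant for general non-expansive maps or general Shapley operators. The classical ideas behind individual lemmas are credited where they appear.

\paragraph{Organization.} The results are stated in Section~\ref{sec:setup}. The two regularity theorems are proved in Sections~\ref{sec:general} and~\ref{sec:monotone}, the rates are derived in Section~\ref{sec:rates}, and Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:support} contains two supporting lemmas, and Appendix~\ref{app:lower} contains the lower bounds.

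\section{Setup and Main Results}\label{sec:setup}

\subsection{Non-Expansive Maps}

\paragraph{Notation.} Let $(\cX,\norm\cdot)$ be a real normed space of dimension $d$, with closed unit ball $\bB$ and Lebesgue measure $\vol$. The open ball with center $c$ and radius $h$ is $U(c,h)$. Linear maps carry the operator norm. On $\bR^d$, we write $\spn{x}=\max_ix_i-\min_ix_i$, and $\bo$ is the all-ones vector.

Let $T:\cX\to\cX$ be non-expansive, that is, $1$-Lipschitz, and put $T_bx:=Tx+b$. Call $b$ \emph{$(R,t)$-exceptional} if there are $x\in\fix(T_b)$ and $y\in\cX$ with
\[
\norm{x}\le R,\qquad t\norm{y-T_by}<\norm{y-x}\le R.
\]
For every other $b$, and every fixed point $x$ of $T_b$ of norm at most $R$, the inequality $\norm{y-x}\le t\norm{y-T_by}$ holds throughout $x+R\bB$. The exceptional set is a countable union of compact sets, so it is measurable.

\begin{theorem}[Arbitrary norms]\label{thm:general}
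Let $T:\cX\to\cX$ be non-expansive, let $R,\sigma,t>0$, and let $b$ be uniform on $\sigma\bB$. Then
\[
\bP\bigl(b\text{ is }(R,t)\text{-exceptional}\bigr)\le\frac{2^{18}d^4R}{\sigma t}.
\]
\end{theorem}

To state the consequences, fix $b$ and consider
\begin{equation}\label{eq:km}
x_n=(1-\alpha_n)x_{n-1}+\alpha_n(T_bx_{n-1}+M_n).
\end{equation}
By the \emph{noiseless iteration} we mean the case $M_n=0$ and $\alpha_n=1/2$. In the \emph{stochastic iteration}, $\{M_n\}$ is a martingale difference sequence for a filtration $\{\mathcal F_n\}$, with
\begin{equation}\label{eq:noise}
\bE[\norm{M_n}^2\mid\mathcal F_{n-1}]\le\varsigma^2\bigl(1+\norm{x_{n-1}-T_bx_{n-1}}^2\bigr).
\end{equation}
Let $\nu$ be such that $\bE\norm{\sum_iZ_i}^2\le\nu\sum_i\bE\norm{Z_i}^2$ for all finite martingale difference sequences in $\cX$. John's theorem allows $\nu=d$ in any norm. For $k\ge1$, define
\begin{equation}\label{eq:steps}
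n_0:=\Bigl\lceil2^8k^2\max\bigl\{2,\,2^8\nu\varsigma^2(2^7k^2+2)^2\bigr\}\Bigr\rceil,\qquad
\alpha_n:=\frac{2^8k^2}{n+n_0-1}.
\end{equation}

\begin{corollary}[KM iterations]\label{cor:km}
Let $T:\cX\to\cX$ be non-expansive.
\begin{enumerate}[(i)]
\item For almost every $b\in\cX$, either $T_b$ has no fixed point, or it has exactly one, is linearly regular on every bounded set, and the noiseless iteration converges linearly from every initial point.
\end{enumerate}
Next, let $b$ be uniform on $\sigma\bB$, let $R>0$ and $\delta\in(0,1)$, and set $x_0=0$ and $k:=\max\{1,2^{20}d^4R/(\sigma\delta)\}$. With probability at least $1-\delta$ over $b$, the following hold.
\begin{enumerate}[(i),start=2]
\item If $T_b$ has a fixed point $x^\star\in R\bB$, the noiseless iteration satisfies $\norm{x_n-x^\star}\le R\,2^{-\lfloor n/\lceil21k^2\rceil\rfloor}$.
\item If $\norm{y}\le R(1+\norm{y-T_by}/\sigma)$ for all $y$, then $T_b$ has a unique fixed point $x^\star$ and is linearly regular with constant $k$. The stochastic iteration with stepsizes~\eqref{eq:steps} satisfies
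\[
\bE\bigl[\norm{x_n-x^\star}^2\mid b\bigr]\le k^2\Bigl(\frac{n_0}{n}+\frac{25R^2n_0^2}{n^2}\Bigr),\qquad n\ge1.
\]
\end{enumerate}
\end{corollary}

A growth condition as in (iii) is necessary for regularity on the whole space, since $\norm{y-x^\star}\le k\norm{y-T_by}$ implies it for some $R$.

\subsection{Monotone Maps}

For $F:\bR^d\to\bR^d$ and $b\in\bR^d$, write $\res_b(y):=\spn{Fy+b-y}$. The average-reward equation is $Fx+b=x+g\bo$, with gain $g\in\bR$ and bias $x\in\bR^d$.

\begin{assumption}[Operator]\label{as:F}
The map $F$ preserves the coordinatewise order, and $F(x+c\bo)=Fx+c\bo$ for all $x$ and $c\in\bR$. There is $R\ge1$ such that
\begin{equation}\label{eq:growth}
\spn{y}\le R\,(1+\res_b(y)),\qquad y\in\bR^d,\quad b\in[0,1]^d.
\end{equation}
\end{assumption}

\begin{assumption}[Smoothed rewards]\label{as:b}
The coordinates of $b$ are independent. Each has a density on $[0,1]$ that is at most $\phi$ and is unimodal, meaning that its superlevel sets are intervals.
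\end{assumption}

For example, each $b_i$ may be uniform on an arbitrary interval of length $1/\phi$ in $[0,1]$. With the convention $0/0=0$, define
\[
\kappa(b):=\sup_{y,y'\in\bR^d}\frac{\spn{y-y'}}{\res_b(y)+\res_b(y')}.
\]
Under Assumption~\ref{as:F}, a bias $x$ exists for each $b\in[0,1]^d$ (see Section~\ref{sec:mon_complete}). By the triangle inequality, $\kappa(b)$ is the least constant for which $\spn{y-x}\le\kappa(b)\res_b(y)$ for all $y$. When it is finite, the bias is unique up to multiples of $\bo$.

\begin{theorem}[Monotone maps]\label{thm:monotone}
Under Assumptions~\ref{as:F} and~\ref{as:b}, for every $t>0$,
\[
\bP\bigl(\kappa(b)>t\bigr)\le\frac{14\,dR\phi}{t}.
\]
\end{theorem}

\subsection{Convergence Rates for RVI $Q$-Learning}

Let $\cS$ and $\cA$ be finite, with $d=|\cS||\cA|\ge2$. Let $p$ be a transition kernel and $r\in[0,1]^{\cS\times\cA}$ a reward vector. Put $V_Q(s):=v(Q(s,\cdot))$, where $v:\bR^{\cA}\to\bR$ is order-preserving, commutes with the addition of constants, and has $v(0)=0$. The Bellman operator is $BQ:=FQ+r$, where
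\[
(FQ)(s,a):=\sum_{s'}p(s,a,s')V_Q(s').
\]
Thus $r$ plays the role of $b$. We denote the gain by $J^\star$ and a bias by $Q^\star$. Assumption~\ref{as:F} holds in the following cases.
\begin{enumerate}[(a)]
\item \emph{Weakly communicating MDPs}, with $v=\max$. Let $D$ be the larger of the diameter of the closed communicating class and the maximal expected time to enter that class. Then $R=1+3D$ is admissible by~\cite[Lemma~4]{kar}.
\item \emph{Their soft versions}, with $v(z)=\tau\log(|\cA|^{-1}\sum_ae^{z_a/\tau})$ and $\tau>0$. Since $0\le\max z-v(z)\le\tau\log|\cA|$, we may take $R=(1+3D)(1+\tau\log|\cA|)$.
\item \emph{Ergodic zero-sum games with simultaneous moves.} Here $\cA$ is the set of action pairs and $v$ is the value of a matrix game. Ergodic means, as in~\cite{agh}, that $F$ has only constant fixed points. Since $F$ is positively homogeneous, compactness gives~\eqref{eq:growth} with an $R$ that depends only on $p$.
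\end{enumerate}

Synchronous RVI $Q$-learning draws independent samples $Y^n_{s,a}\sim p(s,a,\cdot)$ and, for a normalization functional $f$, sets
\begin{equation}\label{eq:rvi}
Q_n(s,a)=(1-\alpha_n)Q_{n-1}(s,a)+\alpha_n\bigl(r(s,a)+V_{Q_{n-1}}(Y^n_{s,a})-f(Q_{n-1})\bigr).
\end{equation}
The vector $r$ is drawn once, independently of the samples. In case (a), let $\Delta_n$ be the largest loss in average reward, over initial states, of a policy greedy for $Q_n$.

\begin{corollary}[RVI $Q$-learning]\label{cor:rvi}
Let $F$ satisfy Assumption~\ref{as:F}, let $r$ satisfy Assumption~\ref{as:b}, and let $\delta\in(0,1)$. Run~\eqref{eq:rvi} from $Q_0=0$ with stepsizes~\eqref{eq:steps}, where
\[
k:=15\,|\cS||\cA|R\phi/\delta,\qquad\nu:=2e\log(2d),\qquad\varsigma^2:=5R^2,
\]
so that $n_0=O(k^6R^2\log d)$. With probability at least $1-\delta$ over $r$, for all $n\ge1$,
\[
\bE\bigl[\spn{Q_n-BQ_n}^2\mid r\bigr]\le\beta_n:=\frac{4n_0}{n}+\frac{25R^2n_0^2}{n^2},\qquad
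\bE\bigl[\spn{Q_n-Q^\star}^2\mid r\bigr]\le k^2\beta_n.
\]
In case (a), on the same event, $\bE[\Delta_n\mid r]\le k^2\beta_n$.
\end{corollary}

The regularity constant $K$ of~\cite{kar} exceeds every finite expected hitting time of a deterministic optimal policy. The next example shows that Corollary~\ref{cor:rvi} cannot be obtained by bounding $K$.

\begin{example}\label{ex:K}
Take two states and two actions. Action $1$ in state $1$ switches state with probability $\eta$, and its reward is uniform on $[3/4,1]$. The other three state-action pairs always switch state, and their rewards are uniform on $[0,1/4]$. Then $D=1$. Every optimal policy uses action $1$ in state $1$, so $K>1/\eta$ for every draw. Theorem~\ref{thm:monotone} gives $\bP(\kappa(r)>t)\le896/t$ for every $\eta\in(0,1)$.
\end{example}

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}[(i)]
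\item For every norm on $\cX$, every $R\ge2\sigma$ and every $t\ge R/\sigma$, there is a non-expansive $T$ for which the probability in Theorem~\ref{thm:general} is at least $\frac12\min\{1,dR/(4\sigma t)\}$.
\item For all integers $h\ge1$ and $|\cA|\ge2$, and all $\phi\ge4$ and $D_0\ge2h$, there is a communicating MDP with $|\cS|=2^{h+1}-1$, diameter $D\in[D_0,2D_0]$, and rewards satisfying Assumption~\ref{as:b}, such that
\[
\bP\bigl(\kappa(r)>t\bigr)\ge\frac14\min\Bigl\{1,\frac{|\cS||\cA|D\phi}{8t}\Bigr\},\qquad t>0.
\]
\end{enumerate}
\end{proposition}

\section{Linear Regularity in an Arbitrary Norm}\label{sec:general}

\subsection{Setup}

We use Riesz's maximal inequality~\cite{riesz}. If $\psi\ge0$ is integrable on $\bR$ and $L>0$, then
\begin{equation}\label{eq:riesz}
\vol\Bigl\{u:\ \frac1s\int_u^{u+s}\psi>L\text{ for some }s>0\Bigr\}\le\frac1L\int_\bR\psi.
\end{equation}
Applying it in both directions shows that the union of all compact intervals on which $\psi$ has mean greater than $L$ has measure at most $(2/L)\int\psi$.

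Until Section~\ref{sec:gen_complete}, assume that $T$ is smooth. Fix $\eta>0$ and set $A:=(1+\eta)I-T$. By the triangle inequality,
\begin{equation}\label{eq:accretive}
\norm{\lambda(x-y)+Ax-Ay}\ge(\lambda+\eta)\norm{x-y},\qquad\lambda\ge0.
\end{equation}
The contraction principle and the inverse function theorem show that $A$ is a diffeomorphism of $\cX$. Write $x(b):=A^{-1}b$. Our goal is to bound the volume of
\[
\mathcal N:=\bigl\{b\in\sigma\bB:\ \norm{x(b)}\le R\text{ and }t\norm{Ay-b}<\norm{y-x(b)}\le R\text{ for some }y\bigr\}.
\]

\subsection{The Average Derivative}

Define
\[
W:=\bigl\{b:\ \norm b\le\sigma(1+\tfrac1{2d}),\ \norm{x(b)}\le2R\bigr\},
\]
and let $m(b):=\norm{x'(b)}$ for $b\in W$ and $m(b):=0$ otherwise.

\begin{lemma}\label{lem:average}
$\displaystyle\int_\cX m\le\frac{8e\,dR}{\sigma}\vol(\sigma\bB)$.
\end{lemma}

\begin{proof}
Let $\lambda:=\sigma/(4dR)$. The linear map $G:=A'(x(b))$ satisfies
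\[
\norm{e^{-sG}}\le e^{-(1+\eta)s}e^{s\norm{T'(x(b))}}\le e^{-\eta s},\qquad s\ge0.
\]
Since $x'(b)=G^{-1}$, Lemma~\ref{lem:det} in Appendix~\ref{app:support} gives $\norm{x'(b)}\le(2/\lambda)\det(I+\lambda x'(b))$. The map $b\mapsto b+\lambda x(b)=(A+\lambda I)A^{-1}b$ is injective by~\eqref{eq:accretive}, and it sends $W$ into $\sigma(1+1/d)\bB$. By change of variables,
\[
\int_\cX m\le\frac2\lambda\int_W\det(I+\lambda x'(b))\,db\le\frac2\lambda\Bigl(1+\frac1d\Bigr)^d\vol(\sigma\bB)\le\frac{8e\,dR}{\sigma}\vol(\sigma\bB).\qedhere
\]
\end{proof}

\subsection{From Most Directions to All Directions}

Set $L:=t/(192d^3)$. Say that $v\in\bB$ is \emph{good at $b$} if $\int_0^sm(b+uv)\,du\le Ls$ for every $s>0$. Let $\mathcal I$ be the set of $b\in\cX$ at which the vectors that are not good occupy more than a quarter of the volume of $\bB$.

Fix $v\ne0$. Applying~\eqref{eq:riesz} on each line parallel to $v$ shows that the points at which $v$ is not good have volume at most $L^{-1}\int m$. Averaging over $v\in\bB$ and using Markov's inequality gives
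\begin{equation}\label{eq:I}
\vol(\mathcal I)\le\frac4L\int_\cX m.
\end{equation}

\begin{lemma}[An almost touching ball]\label{lem:ball}
Suppose that $t\ge32d^3R/\sigma$, and let $b_0\in\mathcal N\setminus\mathcal I$. Then there is $c\ne b_0$ such that
\[
U\bigl(c,(1-\tfrac1{2d})\norm{b_0-c}\bigr)\subseteq\mathcal I.
\]
\end{lemma}

\begin{proof}
Let $x_0:=x(b_0)$, and choose $y$ as in the definition of $\mathcal N$. Put
\[
\rho:=\norm{y-x_0}\in(0,R],\qquad\lambda:=\frac{4d}{t},\qquad c:=b_0+\lambda(y-x_0),\qquad h:=\norm{b_0-c}=\lambda\rho.
\]
Then $\norm{Ay-b_0}<\rho/t=h/(4d)$. Take any $b\notin\mathcal I$ with $\norm{b-c}\le h$. We must show that $\norm{b-c}\ge(1-\frac1{2d})h$.

\emph{Step 1: $x(b)$ is close to $x_0$.} Let $s:=3dh$. The balls $b_0+s\bB$ and $b+s\bB$ both contain $c+(s-h)\bB$, whose volume is
\[
\bigl(1-\tfrac1{3d}\bigr)^d\vol(s\bB)\ge\tfrac23\vol(s\bB).
\]
The points $b_0+sv$ with $v\in\bB$ not good at $b_0$ have volume at most $\frac14\vol(s\bB)$, and the same holds for $b$. Hence $c+(s-h)\bB$ contains a point $z=b_0+sv=b+sv'$ with $v$ good at $b_0$ and $v'$ good at $b$.

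Consider the polygonal path from $b_0$ to $z$ to $b$. It lies in $c+s\bB$, so it stays within distance $s+h\le16d^2R/t\le\sigma/(2d)$ of $b_0$. The integral of $m$ along the path, with respect to length in $\norm\cdot$, is at most $2Ls=\rho/(8d)$. Until $\norm{x(\cdot)}$ first reaches $2R$, the path is in $W$, and so $x(\cdot)$ moves by at most $\rho/(8d)<R$. Since $\norm{x_0}\le R$, the level $2R$ is never reached. Therefore
\begin{equation}\label{eq:close}
\lambda\norm{x(b)-x_0}\le\frac{h}{8d}.
\end{equation}

\emph{Step 2: $b$ is far from $c$.} Apply~\eqref{eq:accretive} to $x(b)$ and $y$, and use $\lambda(x_0-y)=b_0-c$. Together with~\eqref{eq:close}, this gives
\begin{align*}
h-\frac h{8d}\le\lambda\norm{x(b)-y}
&\le\norm{\lambda(x(b)-y)+b-Ay}\\
&=\norm{\lambda(x(b)-x_0)+(b-c)+(b_0-Ay)}
\le\frac h{8d}+\norm{b-c}+\frac h{4d}.
\end{align*}
Rearranging proves the claim.
\end{proof}

\begin{lemma}\label{lem:smooth}
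$\displaystyle\vol(\mathcal N)\le\frac{2^{16}d^4R}{\sigma t}\vol(\sigma\bB)$.
\end{lemma}

\begin{proof}
We may assume $t\ge32d^3R/\sigma$, since the bound is trivial otherwise. Let $\theta>(1-\frac1{2d})^{-1}$. The balls of Lemma~\ref{lem:ball} lie in $\mathcal I$, and they cover $\mathcal N\setminus\mathcal I$ once their radii are multiplied by $\theta$. By Lemma~\ref{lem:dilate} in Appendix~\ref{app:support}, $\vol(\mathcal N\setminus\mathcal I)\le\theta^d\vol(\mathcal I)$. Since $(1-\frac1{2d})^{-d}\le2$, it follows that $\vol(\mathcal N)\le3\vol(\mathcal I)$. Now~\eqref{eq:I} and Lemma~\ref{lem:average} give the claim, because $3\cdot4\cdot192\cdot8e<2^{16}$.
\end{proof}

\subsection{Completing the Proof}\label{sec:gen_complete}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Let $T$ be any non-expansive map. Convolving it with a smooth probability density supported in $\eta^2\bB$ gives a smooth non-expansive map $T^\eta$ with $\sup_x\norm{T^\eta x-Tx}\le\eta^2$. Put $A_\eta:=(1+\eta)I-T^\eta$, and let $\mathcal N_\eta$ be the corresponding set $\mathcal N$ with $3R$ in place of $R$.

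Let $b\in\sigma\bB$ be $(R,t)$-exceptional, with $x$ and $y$ as in the definition, and put $x_\eta:=A_\eta^{-1}b$. Since $\norm{A_\eta x-b}\le\eta R+\eta^2$, inequality~\eqref{eq:accretive} with $\lambda=0$ gives $\norm{x_\eta-x}\le R+\eta$. Hence, for $\eta\le R$, the three quantities $\norm{x_\eta}$, $\norm{x-x_\eta}$ and $\norm{y-x_\eta}$ are at most $3R$. For all small $\eta$, we also have
\[
\norm{y-x_\eta}+\norm{x-x_\eta}\ge\norm{y-x}>t\norm{A_\eta y-b}+t\norm{A_\eta x-b},
\]
because the right-hand side tends to $t\norm{y-T_by}$. So one of $x$ and $y$ shows that $b\in\mathcal N_\eta$. Fatou's lemma along a sequence $\eta\downarrow0$ and Lemma~\ref{lem:smooth} bound the probability by $3\cdot2^{16}d^4R/(\sigma t)$.
\end{proof}

\section{Linear Regularity of Monotone Maps}\label{sec:monotone}

\subsection{Derivatives and Hitting Times}

Let Assumption~\ref{as:F} hold. Until Section~\ref{sec:mon_complete}, assume also that $F$ is smooth, is a contraction in the span seminorm, and has a Jacobian with positive entries. For every $b\in\bR^d$, there is then a unique pair $(g(b),x(b))$ with
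\begin{equation}\label{eq:ergodic}
Fx(b)+b=x(b)+g(b)\bo,\qquad x_1(b)=0.
\end{equation}
The matrix $P:=F'(x(b))$ is stochastic and positive, so the pair is smooth in $b$ by the implicit function theorem. Let $\mu$ be the stationary distribution of $P$. Let $\tau_{ji}$ be the expected time for this chain to hit $i$ from $j$, with $\tau_{ii}=0$, and put $H_i:=\max_j\tau_{ji}$. All of these depend on $b$. We write $\partial_i$ for $\partial/\partial b_i$.

\begin{lemma}\label{lem:kemeny}
For all $i$ and $j$, we have $\partial_ig=\mu_i$ and $\partial_ix_i-\partial_ix_j=\mu_i\tau_{ji}$. Moreover,
\[
\sum_i\mu_iH_i\le2\operatorname{div}x,\qquad\text{where}\quad\operatorname{div}x:=\sum_i\partial_ix_i.
\]
\end{lemma}

\begin{proof}
Differentiating~\eqref{eq:ergodic} gives $(I-P)\partial_ix=e_i-(\partial_ig)\bo$, where $e_i$ is the $i$th unit vector. Multiplying by $\mu^\top$ gives $\partial_ig=\mu_i$. The vector $u$ with $u_j:=(\partial_ix_i-\partial_ix_j)/\mu_i$ then satisfies $u_i=0$ and $u_j=1+(Pu)_j$ for $j\ne i$. These equations characterize the hitting times, so $u_j=\tau_{ji}$.

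Since $x(b+c\bo)=x(b)$, we have $\sum_i\partial_ix=0$. Hence $\sum_i\mu_i\tau_{ji}=\operatorname{div}x$ for every $j$. This recovers the random target lemma~\cite[Chapter~10]{lp} and identifies Kemeny's constant with $\operatorname{div}x$. Averaging $\tau_{ji}\le\tau_{jl}+\tau_{li}$ over $l\sim\mu$ gives $H_i\le\operatorname{div}x+\sum_l\mu_l\tau_{li}$. Averaging this over $i\sim\mu$ proves the last claim.
\end{proof}

\subsection{A Bound along One Reward Coordinate}

\begin{lemma}\label{lem:line}
Let $t\ge3R$. Fix $i$, fix $b_j\in[0,1]$ for $j\ne i$, and let $b_i$ range over a compact interval $I\subseteq[0,1]$. Then
\[
\int_{\{b_i\in I:\ \kappa(b)>t\}}\mu_i\,db_i\le\frac{6R}t+\frac2t\int_I\mu_iH_i\,db_i.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the gain as a variable.} Since $\partial_ig=\mu_i>0$, the gain $\gamma=g(b)$ parametrizes the segment. It ranges over an interval $\Gamma$, and $d\gamma=\mu_i\,db_i$. Let $w^\gamma:=x(b)-x_i(b)\bo$ at the point with gain $\gamma$. By~\eqref{eq:ergodic} and Lemma~\ref{lem:kemeny},
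\begin{equation}\label{eq:w}
w^\gamma_i=0,\qquad(Fw^\gamma)_j+b_j-w^\gamma_j=\gamma\quad(j\ne i),\qquad\frac{dw_j^\gamma}{d\gamma}=-\tau_{ji}\in[-H_i,0].
\end{equation}

\emph{Step 2: only small residuals matter.} Fix $b$ on the segment with $\kappa(b)>t$, and write $g=g(b)$. Choose $y$ with $y_i=0$ and $\spn{y-w^g}>t\epsilon$, where $\epsilon:=\res_b(y)$. By~\eqref{eq:growth}, $t\epsilon<R(2+\epsilon)$. As $t\ge3R$, this forces $\epsilon<1$, and hence $\epsilon<3R/t$.

Let $\gamma_-$ and $\gamma_+$ be the smallest and largest entries of $Fy+b-y$, so that $\gamma_+-\gamma_-=\epsilon$. For any vector $w$, if $y-w$ attains its maximum at $j$, then $Fy\le Fw+(y_j-w_j)\bo$, and so
\begin{equation}\label{eq:max}
(Fy-y)_j\le(Fw-w)_j.
\end{equation}
The reverse inequality holds at a minimum. Taking $w=w^g$ gives $\gamma_-\le g\le\gamma_+$.

\emph{Step 3: comparison.} Suppose that $g$ is at distance at least $3R/t$ from both endpoints of $\Gamma$. Then $\gamma_-$ and $\gamma_+$ are interior points of $\Gamma$. Let $\gamma\in\Gamma$ with $\gamma<\gamma_-$. If $y-w^\gamma$ had a positive maximum, it would be attained at some $j\ne i$. Then~\eqref{eq:w} and~\eqref{eq:max} would give $\gamma_-\le\gamma$, a contradiction. Thus $y\le w^\gamma$. Letting $\gamma\uparrow\gamma_-$, and arguing symmetrically at $\gamma_+$, we obtain
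\[
w^{\gamma_+}\le y\le w^{\gamma_-}.
\]
By the derivative formula in~\eqref{eq:w}, every entry of $y-w^g$ lies between $-\int_g^{\gamma_+}H_i\,d\gamma$ and $\int_{\gamma_-}^gH_i\,d\gamma$. Therefore
\[
t(\gamma_+-\gamma_-)<\spn{y-w^g}\le\int_{\gamma_-}^{\gamma_+}H_i\,d\gamma.
\]
So $g$ lies in a non-degenerate subinterval of $\Gamma$ on which $H_i$ has mean greater than $t$. By the two-sided form of~\eqref{eq:riesz}, such values of $g$ have measure at most $(2/t)\int_\Gamma H_i\,d\gamma$. The values excluded near the endpoints have measure at most $6R/t$. Substituting $d\gamma=\mu_i\,db_i$ finishes the proof.
\end{proof}

\subsection{Completing the Proof}\label{sec:mon_complete}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:monotone}}]
The function $\kappa$ is lower semicontinuous, hence measurable. First keep the additional assumptions on $F$. Since $\phi\ge1$, the bound is trivial for $t<3R$, so let $t\ge3R$.

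Suppose that $b$ is uniform on a box in $[0,1]^d$ with sides $\ell_1,\dots,\ell_d$. By~\eqref{eq:growth} and $x_1=0$, we have $|x_i|\le R$ on the box. Integrating in $b_i$ gives $\bE[\partial_ix_i]\le2R/\ell_i$. Since $\sum_i\mu_i=1$, Lemmas~\ref{lem:line} and~\ref{lem:kemeny} yield
\begin{align*}
\bP(\kappa>t)=\sum_i\bE[\mu_i;\,\kappa>t]
&\le\frac{6R}t\sum_i\frac1{\ell_i}+\frac2t\,\bE\Bigl[\sum_i\mu_iH_i\Bigr]\\
&\le\frac{6R}t\sum_i\frac1{\ell_i}+\frac4t\,\bE[\operatorname{div}x]
\le\frac{14R}t\sum_i\frac1{\ell_i}.
\end{align*}

Now let $\psi\le\phi$ be a unimodal density, and let $\ell(u)$ be the length of $\{\psi>u\}$. Then $\psi$ is the mixture of the uniform laws on these intervals, with mixing measure $\ell(u)\,du$ on $[0,\phi]$. Under this measure, $1/\ell$ has mean at most $\phi$. Conditioning on the $d$ intervals proves the theorem for the regularized class of maps.

For general $F$ and $\eta\in(0,1/R)$, let $\widetilde F^\eta$ be the convolution of $F$ with a smooth probability density supported in $[-\eta,\eta]^d$, and set
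\[
F^\eta y:=(1-\eta)\widetilde F^\eta y+\frac\eta d\Bigl(\sum_jy_j\Bigr)\bo.
\]
This map is smooth, monotone and additively homogeneous. It is a span contraction, and its Jacobian is positive. With $C:=2+\spn{F0}$, we have $\spn{F^\eta y-Fy}\le\eta(C+\spn y)$. Hence $F^\eta$ satisfies~\eqref{eq:growth} with constant
\[
R_\eta:=\frac{R(1+\eta C)}{1-\eta R}\longrightarrow R.
\]
The normalized biases of $F^\eta$ stay bounded as $\eta\downarrow0$, and any limit point is a bias for $F$. If a pair $y,y'$ shows that $\kappa(b)>t$ for $F$, the same pair does so for $F^\eta$ for all small $\eta$. Fatou's lemma completes the proof.
\end{proof}

\section{Proofs of the Rates}\label{sec:rates}

We use two known results for a non-expansive map $T_b$ with a fixed point $x^\star$. By~\cite[Theorem~1]{csv}, applied on the ball of radius $\norm{x_0-x^\star}$ around $x^\star$, the noiseless iteration stays in that ball and satisfies
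\begin{equation}\label{eq:csv}
\norm{x_n-T_bx_n}\le\frac{4\norm{x_0-x^\star}}{\sqrt{\pi n}}.
\end{equation}
If $T_b$ is linearly regular with constant $k\ge1$, then under~\eqref{eq:noise} and~\eqref{eq:steps} the stochastic iteration satisfies
\begin{equation}\label{eq:kar}
\bE\norm{x_n-T_bx_n}^2\le\frac{n_0}n+25\norm{x_0-x^\star}^2\frac{n_0^2}{n^2}.
\end{equation}
This is~\cite[Theorem~2]{kar} with $a=1$, $c=2^8k^2$ and $K_0=n_0-1$. The exponential factor there is at most $(n_0/(n+n_0))^2$, and the noise term is at most $45n_0/(256n)$.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:km}}]
Suppose that $\norm{y-x^\star}\le k\norm{y-T_by}$ on a ball centered at $x^\star$. By~\eqref{eq:csv} and $64/\pi<21$, the noiseless iteration started in this ball halves its distance to $x^\star$ every $\lceil21k^2\rceil$ steps, and this distance never increases.

For (i), fix $R$. By Theorem~\ref{thm:general}, the shifts that are $(R,t)$-exceptional for every $t$ form a null set. Remove these sets for all positive integers $R$. For each remaining $b$ and each fixed point $x^\star$ of $T_b$, the error bound above holds on every ball around $x^\star$, with a constant depending on the ball. This gives uniqueness and linear convergence.

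For (ii) and (iii), Theorem~\ref{thm:general} shows that $b$ is not $(3R,k)$-exceptional, with probability at least $1-\delta$. This proves (ii). Under the growth condition in (iii), the solutions of $(1+\eta)x=T_bx$ satisfy $\norm x\le R(1+\eta\norm x/\sigma)$. A limit point as $\eta\downarrow0$ is a fixed point $x^\star\in R\bB$. The error bound holds on $x^\star+3R\bB$. Outside this ball,
\[
\tfrac13\norm{y-x^\star}\le\norm{y-x^\star}-2R\le\frac R\sigma\norm{y-T_by}.
\]
Since $k\ge3R/\sigma$, the error bound holds everywhere. Now apply~\eqref{eq:kar}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rvi}}]
By Theorem~\ref{thm:monotone}, $\kappa(r)\le k$ outside an event of probability $14\delta/15$. Fix such an $r$. Following~\cite{kar}, put $\bar HQ:=BQ-J^\star\bo$, and let $\bar Q_n$ be generated by~\eqref{eq:rvi} with $J^\star$ in place of $f$. By induction, $\bar Q_n-Q_n$ is a multiple of $\bo$. The map $\bar H$ is non-expansive in the sup-norm, and
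\[
\operatorname{dist}_\infty(Q,\fix(\bar H))=\tfrac12\spn{Q-Q^\star}\le\tfrac k2\spn{Q-BQ}\le k\norm{Q-\bar HQ}_\infty.
\]
The sampling noise at $Q$ has sup-norm at most $\spn{V_Q}\le\spn Q\le R(1+2\norm{Q-\bar HQ}_\infty)$. So~\eqref{eq:noise} holds with $\varsigma^2=5R^2$. The value $\nu=2e\log(2d)$ is admissible by~\cite[Lemma~6]{kar}, and some fixed point has sup-norm at most $R/2$. Thus~\eqref{eq:kar} and $\spn\cdot\le2\norm\cdot_\infty$ give the first bound. The second follows from $\kappa(r)\le k$.

In case (a), we use an isolation argument as in~\cite{ls24}. Call $V_{Q^\star}(s)-Q^\star(s,a)$ the gap at $(s,a)$. Fix all rewards except $r(s,a)$. Consider two values $u<u'$ of this reward for which $\kappa$ is finite and the gap at $(s,a)$ is positive. Take the solution for $u'$ and lower its $(s,a)$ entry by $u'-u$. This leaves $V_{Q^\star}$ unchanged and gives the solution for $u$, so the two gaps differ by $u'-u$. Hence the gap at $(s,a)$ lies in $(0,1/k]$ with probability at most $\phi/k$.

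Outside a further event of probability $d\phi/k\le\delta/15$, all positive gaps therefore exceed $1/k$. If $\spn{Q_n-Q^\star}\le1/k$, a policy greedy for $Q_n$ is then greedy for $Q^\star$, and $\Delta_n=0$. In general, $\Delta_n\le\spn{Q_n-BQ_n}$; see~\cite[Section~2.2]{kar}. Consequently,
\[
\Delta_n\le k\spn{Q_n-Q^\star}\spn{Q_n-BQ_n}\le k^2\spn{Q_n-BQ_n}^2.
\]
Taking expectations proves the last bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With high probability, a small random shift makes any non-expansive map in finite dimension linearly regular around its fixed point, when one exists, with a polynomial constant. For Bellman and Shapley operators, we determined the worst-case tail of this constant up to a universal factor. The $O(1/n)$ rate therefore extends well beyond finite MDPs, and for smoothed rewards its prefactor needs no gap or mixing parameter.

The guarantees concern the perturbed problem. A fixed point of $T+b$ solves the original problem only up to a residual of $\norm b$. In general norms, the correct power of $d$ lies between one and four, and we have not determined it. The power of $k$ in the stochastic rates is inherited from~\cite{kar} and is not claimed to be optimal.

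\appendix

\section{Supporting Lemmas}\label{app:support}

The first lemma bounds an inverse by a determinant, with no dependence on the dimension or the norm. Bounding inverses through Blaschke products is a known technique; see Nikolski~\cite{nik} and Davies and Simon~\cite{ds}.

\begin{lemma}[Determinant bound]\label{lem:det}
Let $G:\cX\to\cX$ be linear, with $\norm{e^{-sG}}\le e^{-\eta s}$ for some $\eta>0$ and all $s\ge0$. Then, for every $\lambda>0$,
\[
\lambda\norm{G^{-1}}\le2\det(I+\lambda G^{-1}).
\]
\end{lemma}

\begin{proof}
The complex eigenvalues $z_1,\dots,z_d$ of $G$, listed with multiplicity, have positive real parts and are closed under conjugation. Hence $\Lambda:=\det(I+\lambda G^{-1})=\prod_j|1+\lambda/z_j|\ge1$. Define
\[
\chi(z):=\prod_{j=1}^d\frac{z-z_j}{z+\bar z_j+\lambda},\qquad\zeta(z):=\frac1z\Bigl(1-\frac{\chi(z)}{\chi(0)}\Bigr).
\]
Then $|\chi(0)|=1/\Lambda$, and $|\chi|=1$ on the line $\operatorname{Re}z=-\lambda/2$.

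The rational function $\zeta$ has real coefficients, vanishes at infinity, and has all its poles in $\operatorname{Re}z<-\lambda$. By partial fractions,
\[
\zeta(z)=\int_0^\infty\psi(s)e^{-sz}\,ds,\qquad\operatorname{Re}z>-\lambda,
\]
for a real function $\psi$ with $\psi(s)=O(e^{-\lambda s})$. The Cayley--Hamilton theorem gives $\chi(G)=0$. Therefore $G^{-1}=\zeta(G)=\int_0^\infty\psi(s)e^{-sG}\,ds$, and $\norm{G^{-1}}\le\int_0^\infty|\psi|$. By Plancherel's theorem,
\[
\int_0^\infty\psi(s)^2e^{\lambda s}\,ds
=\frac1{2\pi}\int_\bR\bigl|\zeta(-\tfrac\lambda2+\mathrm i\omega)\bigr|^2d\omega
\le\frac{(1+\Lambda)^2}{2\pi}\int_\bR\frac{d\omega}{\lambda^2/4+\omega^2}
=\frac{(1+\Lambda)^2}\lambda.
\]
The Cauchy--Schwarz inequality now gives $\int_0^\infty|\psi|\le(1+\Lambda)/\lambda\le2\Lambda/\lambda$.
\end{proof}

The second lemma is a form of Kneser's inequality for parallel sets~\cite{kneser}. We include a proof because we need unequal radii and a general norm.

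\begin{lemma}[Dilating a union of balls]\label{lem:dilate}
For any family of open balls $U(c_j,h_j)$ in $\cX$ and any $\theta\ge1$,
\[
\vol\Bigl(\bigcup_jU(c_j,\theta h_j)\Bigr)\le\theta^d\vol\Bigl(\bigcup_jU(c_j,h_j)\Bigr).
\]
\end{lemma}

\begin{proof}
Countably many of the dilated balls have the same union as all of them, so it suffices to treat a finite family. Put $f_j(z):=\norm{z-c_j}-\theta h_j$. Partition the dilated union into cells $C_j\subseteq U(c_j,\theta h_j)$, by assigning $z$ to the smallest index that minimizes $f_j(z)$.

Moving $z\in C_j$ a distance $u$ along the segment to $c_j$ lowers $f_j$ by exactly $u$ and lowers every other $f_l$ by at most $u$. So the point stays in $C_j$. It follows that
\[
c_j+\theta^{-1}(C_j-c_j)\subseteq C_j\cap U(c_j,h_j).
\]
These sets are disjoint, and their volumes are $\theta^{-d}\vol(C_j)$. Summing over $j$ proves the claim.
\end{proof}

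\section{Lower Bounds}\label{app:lower}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}(i)}]
Let $\eta:=1/(2t)$ and $\sigma_0:=\sigma-R/(4t)>0$. Define $Sx:=(1-\sigma_0/\norm x)_+\,x$, with $S0:=0$. If $\norm x\ge\norm y\ge\sigma_0$, then
\[
\norm{Sx-Sy}\le\Bigl(1-\frac{\sigma_0}{\norm x}\Bigr)\norm{x-y}+\frac{\sigma_0}{\norm x}\bigl(\norm x-\norm y\bigr)\le\norm{x-y}.
\]
If $\norm y\le\sigma_0$, then $\norm{Sx-Sy}=(\norm x-\sigma_0)_+\le\norm{x-y}$. So $T:=(1-\eta)S$ is non-expansive.

For $\norm x\ge\sigma_0$, we have $x-Tx=(\sigma_0+\eta(\norm x-\sigma_0))\,x/\norm x$. Hence, if $\sigma_0\le\norm b\le\sigma$, the map $T_b$ has a fixed point $x$ on the ray through $b$, with $\norm x\le\sigma+R/2\le R$. The point $y:=x+Rb/\norm b$ has residual $R/(2t)$, so $b$ is $(R,t)$-exceptional. These shifts have probability
\[
1-\Bigl(1-\frac R{4\sigma t}\Bigr)^d\ge\frac12\min\Bigl\{1,\frac{dR}{4\sigma t}\Bigr\}.\qedhere
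\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}(ii)}]
The states form a complete binary tree of depth $h$. At an internal node, action $1$ leads to the left child and every other action leads to the right child. At a leaf, action $1$ moves to the root with probability $1/D_0$ and otherwise stays, and every other action is a self-loop. The diameter lies between $D_0$ and $D_0+2h\le2D_0$. There are $N:=2^h(|\cA|-1)\ge|\cS||\cA|/4$ self-loops, with rewards uniform on $[1-1/\phi,1]$. All other rewards are uniform on $[0,1/\phi]$.

Let $r_1>r_2$ be the two largest rewards, and suppose that they belong to different leaves $z_1$ and $z_2$. This event has probability at least $1/2$ and is independent of $(r_1,r_2)$. We have $J^\star=r_1$. Write $V:=V_{Q^\star}$. At a maximizer of $V$, the optimality equation forces a greedy action to have reward at least $J^\star$, so $V$ is maximal at $z_1$. At $z_2$, no self-loop is greedy, since a greedy self-loop has reward $J^\star$. Therefore
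\[
V(z_1)-V(z_2)\ge V(\mathrm{root})-V(z_2)=D_0\bigl(r_1-r(z_2,1)\bigr)\ge D_0/2.
\]

Now raise the reward $r_2$ to $r_1+\epsilon$, and let $Q'$ solve the optimality equation of the modified MDP. The same argument gives $V_{Q'}(z_2)-V_{Q'}(z_1)\ge D_0/2$. Hence $\spn{Q'-Q^\star}\ge\spn{V_{Q'}-V}\ge D_0$, while $\res_r(Q')=r_1-r_2+\epsilon$. Letting $\epsilon\downarrow0$ gives $\kappa(r)\ge D_0/(r_1-r_2)$. Finally,
\[
\bP\Bigl(r_1-r_2<\frac{D_0}t\Bigr)=1-\Bigl(1-\frac{\phi D_0}t\Bigr)_+^N\ge\frac12\min\Bigl\{1,\frac{N\phi D_0}t\Bigr\},
\]
and $ND_0\ge|\cS||\cA|D/8$.
\end{proof}

\end{document}
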